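# Marginalizing and Conditioning in Ancestral Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Richardson and Spirtes that their transformation of an ancestral graph represents the independence model left after marginalizing and conditioning. The proof rests on two observations. First, the sets that m-separate a given pair of vertices can be reached from one another by changing one vertex at a time. Second, and as a consequence, two graphs may be compared by examining a single separating set for each pair. The difficult half of the theorem then follows from the easy half.

*Key words:* Ancestral graph, m-separation, marginalizing and conditioning, separating set, weak transitivity, latent variable, selection variable.

## 1 Introduction

Our aim is to simplify the proof of the main result of Richardson and Spirtes (2002), their Theorem 4.18. Given an ancestral graph $\mathcal G$, a set $L$ of latent vertices and a set $S$ of selection vertices, they construct a graph $\mathcal G^S_L$ on the remaining vertices. The theorem says that a set $Z$ m-separates two vertices in $\mathcal G^S_L$ exactly when $Z\cup S$ m-separates them in $\mathcal G$.

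One direction is straightforward. Each edge of $\mathcal G^S_L$ stands for a path in $\mathcal G$, and these paths can be joined end to end.

To see why the other direction is harder, consider the directed acyclic graph (DAG) with edges
$$a\to x\to y,\qquad x\leftarrow h\to y,$$
and take $L=\{h\}$, $S=\emptyset$. The path $a\to x\leftarrow h\to y$ is m-connecting given $\{x\}$. In the transformed graph its observed vertices form the path $a\to x\to y$, which is blocked. The connection is carried instead by a new edge $a\to y$. In general a replacement path has to be found, and its adjacencies and orientations verified. This construction is the core of the original proof.

We show that no such construction is needed. Suppose that every pair which can be separated in one graph has a separating set that also works in a second graph. We prove that *all* separating sets of the first graph then work in the second. For $\mathcal G^S_L$ and $\mathcal G$, the easy direction supplies the required common set.

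Section 2 fixes notation. Section 3 proves the comparison result just described (Theorem 3.5), and Section 4 deduces the main theorem (Theorem 4.4). No outside result is assumed. Section 5 credits the ingredients taken from earlier work and compares the proofs, and Section 6 closes with two remarks.

## 2 Basic Definitions

### 2.1 Independence Models

An *independence model* $\mathfrak I$ over $V$ is a collection of triples $\langle X,Y\mid Z\rangle$ of disjoint subsets of $V$, with $X,Y\neq\emptyset$. For a partition $V=O\,\dot\cup\,S\,\dot\cup\,L$, marginalizing over $L$ and conditioning on $S$ gives the model
$$\mathfrak I^S_L=\bigl\{\langle X,Y\mid Z\rangle : X,Y,Z\subseteq O,\ \langle X,Y\mid Z\cup S\rangle\in\mathfrak I\bigr\}.$$

### 2.2 Mixed Graphs, Walks and Paths

A *mixed graph* has finitely many vertices, no loops, and edges of the forms $\alpha-\beta$, $\alpha\to\beta$ and $\alpha\leftrightarrow\beta$. Each end of an edge is thus a *tail* or an *arrowhead*. We write $\mathrm{un}$ for the set of vertices at which no edge has an arrowhead. A subscript indicates the graph when necessary.

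A *walk* may repeat edges and vertices, including its endpoints. A *path* is a walk that repeats no vertex. An interior occurrence of a vertex on a walk is a *collider* if the edges on both sides have arrowheads there, and a *non-collider* otherwise. A walk *lies in* a set if all its vertices belong to that set. It *has a tail in* a set if one of its edges has a tail at a member of that set.

### 2.3 Anterior Vertices

A vertex $\alpha$ is *anterior* to $\beta$ if some walk from $\alpha$ to $\beta$, possibly without edges, leaves each vertex by a tail. Cutting out repetitions gives a path with the same property, called an *anterior path*. Let $\mathrm{ant}(X)$ be the set of vertices anterior to some member of $X$. The relation is reflexive and transitive, so $X\subseteq\mathrm{ant}(Y)$ implies $\mathrm{ant}(X)\subseteq\mathrm{ant}(Y)$.

## 3 Separation in Ancestral Graphs

### 3.1 Ancestral Graphs

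A mixed graph is *ancestral* if:

- **(A1)** whenever an edge between $\alpha$ and $\beta$ has an arrowhead at $\alpha$, the vertex $\alpha$ is not anterior to $\beta$;
- **(A2)** both endpoints of every undirected edge are in $\mathrm{un}$.

All graphs in this section are ancestral.

**Proposition 3.1**

(a) *An anterior path that starts outside $\mathrm{un}$ is directed and stays outside $\mathrm{un}$.*

(b) *Two distinct vertices that are anterior to each other are both in $\mathrm{un}$.*

(c) *If a walk leaves its first vertex by a tail, that vertex is anterior to the last vertex or to a collider on the walk. Hence every vertex on any walk is anterior to an endpoint or to a collider.*

*Proof:* (a) By (A2), an edge with a tail outside $\mathrm{un}$ is directed, so its other endpoint is also outside $\mathrm{un}$.

(b) Otherwise two applications of (a) give a directed cycle, contrary to (A1).

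(c) Follow the walk for as long as it leaves each vertex by a tail. If we stop before the end, at $\gamma$, then the next edge has an arrowhead at $\gamma$. By (A2) the preceding edge is not undirected, so it points into $\gamma$, and $\gamma$ is a collider. For the second assertion, note that a non-collider has a tail on at least one side, and apply the first assertion to the part of the walk on that side. $\square$

### 3.2 Three Forms of the m-separation Criterion

Let $\alpha\neq\beta$ and $\alpha,\beta\notin Z$. A path between $\alpha$ and $\beta$ is *m-connecting given $Z$* if its non-colliders are outside $Z$ and its colliders are in $\mathrm{ant}(Z)$. If there is no such path, we say that $Z$ *separates* $\alpha$ and $\beta$, or is a *separator* for them. The model $\mathfrak I_m(\mathcal G)$ consists of the triples $\langle X,Y\mid Z\rangle$ such that $Z$ separates each $\alpha\in X$ from each $\beta\in Y$.

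A walk is *$Z$-open* if its non-colliders are outside $Z$ and its colliders are in $Z$.

**Lemma 3.2** *For distinct $\alpha,\beta\notin Z$, the following are equivalent:*

(i) *some path between $\alpha$ and $\beta$ is m-connecting given $Z$;*

(ii) *some walk between $\alpha$ and $\beta$ is $Z$-open;*

(iii) *some walk between $\alpha$ and $\beta$ lies in $\mathrm{ant}(\{\alpha,\beta\}\cup Z)$ and has no tail in $Z$.*

*Proof:* (i)⇒(ii) For each collider $\gamma\notin Z$ take a shortest anterior path from $\gamma$ to $Z$. It meets $Z$ only in its last vertex $\zeta$, and is directed by Proposition 3.1(a). Replace $\gamma$ by $\gamma\to\cdots\to\zeta\leftarrow\cdots\leftarrow\gamma$.

(ii)⇒(iii) The same walk will do, by Proposition 3.1(c).

(iii)⇒(i) Cutting out repetitions preserves both conditions in (iii), so some path satisfies them. Choose such a path $\boldsymbol\pi$ with as few colliders as possible. Its non-colliders are outside $Z$.

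Suppose that a collider $\gamma$ is outside $\mathrm{ant}(Z)$. Then there is an anterior path $\boldsymbol\nu$ from $\gamma$ to an endpoint, say $\alpha$, and $\boldsymbol\nu$ avoids $Z$. Among the vertices common to $\boldsymbol\nu$ and $\boldsymbol\pi$, let $\delta$ be the nearest to $\beta$ along $\boldsymbol\pi$. Follow $\boldsymbol\nu$ backwards from $\alpha$ to $\delta$, and then $\boldsymbol\pi$ from $\delta$ to $\beta$. This is a path satisfying (iii). Its colliders are those of $\boldsymbol\pi$ strictly beyond $\delta$, which exclude $\gamma$. This contradicts the choice of $\boldsymbol\pi$. $\square$

### 3.3 Changing a Separator by One Vertex

**Lemma 3.3** *Any two separators for $\alpha$ and $\beta$ are joined by a sequence of separators in which consecutive sets differ by one vertex.*

For example, in $a\to c\to d\to b$ the separators $\{c\}$ and $\{d\}$ for $a$ and $b$ are joined through $\{c,d\}$.

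*Proof:* Let $Z^*=(\mathrm{ant}(\{\alpha,\beta\})\cup\mathrm{un})\setminus\{\alpha,\beta\}$. It suffices to move any separator $Z\neq Z^*$ to a separator that is one vertex closer to $Z^*$.

*Case 1: there is a vertex $\gamma\in Z^*\setminus Z$.* Suppose that a $(Z\cup\{\gamma\})$-open walk joins $\alpha$ and $\beta$. It has no tail in $Z$. If $\gamma$ is a collider on it, then $\gamma\notin\mathrm{un}$, so $\gamma\in\mathrm{ant}(\{\alpha,\beta\})$. By Proposition 3.1(c) the walk therefore lies in $\mathrm{ant}(\{\alpha,\beta\}\cup Z)$. Since $Z$ is a separator, this contradicts Lemma 3.2. Hence $Z\cup\{\gamma\}$ is a separator.

*Case 2: $Z^*\subsetneq Z$.* By Proposition 3.1(b) the anterior relation is a partial order on $Z\setminus Z^*$. Choose a member $\gamma$ that is anterior to no other member. As $\gamma\notin Z^*$, it is anterior to no vertex in $\mathrm{ant}(\{\alpha,\beta\})$ and, by Proposition 3.1(a), to none in $\mathrm{un}$. Thus
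$$\gamma\notin\mathrm{ant}\bigl(\{\alpha,\beta\}\cup (Z\setminus\{\gamma\})\bigr).$$
By Proposition 3.1(c), a $(Z\setminus\{\gamma\})$-open walk between $\alpha$ and $\beta$ would avoid $\gamma$, and so would be $Z$-open. Hence $Z\setminus\{\gamma\}$ is a separator. $\square$

**Lemma 3.4** (Weak transitivity) *Let $\gamma\notin Z$. If $Z$ and $Z\cup\{\gamma\}$ both separate $\alpha$ and $\beta$, then $Z$ separates $\gamma$ from $\alpha$ or from $\beta$.*

*Proof:* Otherwise there are $Z$-open walks from $\alpha$ to $\gamma$ and from $\beta$ to $\gamma$. Stop each at its first visit to $\gamma$, and join them there. The resulting walk visits $\gamma$ once. It is $(Z\cup\{\gamma\})$-open if $\gamma$ is a collider and $Z$-open if not, a contradiction in either case. $\square$

### 3.4 One Separator for Each Pair Suffices

The next result is the key step. It assumes no relation between the edges of the two graphs.

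**Theorem 3.5** *Let $\mathcal G$ be an ancestral graph over $V=O\,\dot\cup\,S\,\dot\cup\,L$, and let $\mathcal H$ be an ancestral graph over $O$. Call a separator $Z$ for $\alpha$ and $\beta$ in $\mathcal H$* shared *if $Z\cup S$ separates $\alpha$ and $\beta$ in $\mathcal G$. If every pair that has a separator in $\mathcal H$ has a shared one, then every separator in $\mathcal H$ is shared.*

*Proof:* Suppose not. Then there are vertices $\alpha,\beta$, a separator $Z$ for them in $\mathcal H$, and a $(Z\cup S)$-open walk $\mathfrak s$ between them in $\mathcal G$. Among all such choices of $\alpha,\beta,Z,\mathfrak s$, take one in which $\mathfrak s$ has the fewest edges.

By Lemma 3.3 we can pass from $Z$ to a shared separator, one vertex at a time, through separators for $\alpha$ and $\beta$ in $\mathcal H$. At some step $\mathfrak s$ ceases to be open. So there are separators $W$ and $W\cup\{\gamma\}$ in $\mathcal H$ such that $\mathfrak s$ is open for exactly one of the sets $W\cup S$ and $W\cup\{\gamma\}\cup S$. In particular, $\mathfrak s$ visits $\gamma$.

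Consider the part of $\mathfrak s$ from $\alpha$ to the first visit to $\gamma$, and the part from the last visit to $\gamma$ to $\beta$. Neither has $\gamma$ in its interior, so both are $(W\cup S)$-open. Both are shorter than $\mathfrak s$. By minimality, $W$ separates $\gamma$ from neither $\alpha$ nor $\beta$ in $\mathcal H$. This contradicts Lemma 3.4. $\square$

## 4 Marginalizing and Conditioning

Throughout this section $\mathcal G$ is an arbitrary ancestral graph over $V=O\,\dot\cup\,S\,\dot\cup\,L$. Our goal is the identity $\mathfrak I_m(\mathcal G)^S_L=\mathfrak I_m(\mathcal G^S_L)$.

### 4.1 Definition of $\mathcal G^S_L$

Write $A(X)=\mathrm{ant}_{\mathcal G}(X\cup S)$, omitting braces when $X$ is listed. Note that $X\subseteq A(Y)$ implies $A(X)\subseteq A(Y)$.

The graph $\mathcal M=\mathcal G^S_L$ has vertex set $O$. Distinct vertices $\alpha,\beta$ are joined by an edge if and only if no set $Z\cup S$ with $Z\subseteq O\setminus\{\alpha,\beta\}$ separates them in $\mathcal G$. This edge has a tail at $\alpha$ if $\alpha\in A(\beta)$ and an arrowhead otherwise, and likewise at $\beta$. This is the definition of Richardson and Spirtes (2002, Section 4.2.1).

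Applying the rule for tails along an anterior path gives
$$\mathrm{ant}_{\mathcal M}(X)\subseteq A(X)\qquad\text{for } X\subseteq O. \tag{1}$$

### 4.2 Lifting an Edge

**Lemma 4.1** *For each edge $\epsilon$ of $\mathcal M$, with endpoints $\alpha$ and $\beta$, there is a path $\boldsymbol\pi_\epsilon$ between $\alpha$ and $\beta$ in $\mathcal G$ such that:*

(i) *$\boldsymbol\pi_\epsilon$ lies in $A(\alpha,\beta)$;*

(ii) *if $\boldsymbol\pi_\epsilon$ has a tail at a vertex outside $L$, then $\epsilon$ has a tail at that vertex.*

Thus replacing $\epsilon$ by $\boldsymbol\pi_\epsilon$ creates new tails only at latent vertices.

*Proof:* The set $W=A(\alpha,\beta)\setminus(L\cup\{\alpha,\beta\})$ contains $S$ and avoids $L$. Since $\epsilon$ is present, some path $\boldsymbol\pi_\epsilon$ m-connects $\alpha$ and $\beta$ given $W$ in $\mathcal G$. Its endpoints and colliders are in $A(\alpha,\beta)$, so Proposition 3.1(c) gives (i). Its non-colliders are outside $W\cup\{\alpha,\beta\}$, and hence in $L$.

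It remains to consider a tail at an endpoint, say $\alpha$. We must show that $\alpha\in A(\beta)$. By Proposition 3.1(c), $\alpha$ is anterior either to $\beta$, and we are done, or to a collider $\gamma\neq\alpha$. Since $\gamma\notin\mathrm{un}_{\mathcal G}$, Proposition 3.1(b) shows that $\gamma$ is not anterior to $\alpha$. By (i), $\gamma\in A(\beta)$, and so $\alpha\in A(\beta)$. $\square$

### 4.3 $\mathcal G^S_L$ Is Ancestral

**Lemma 4.2** *The graph $\mathcal M$ is ancestral.*

*Proof:* Condition (A1) follows from (1) and the rule for arrowheads. For (A2), let $\alpha-\beta$ in $\mathcal M$, so that $\alpha\in A(\beta)$ and $\beta\in A(\alpha)$.

If $\alpha\in\mathrm{ant}_{\mathcal G}(S)$, then $\alpha\in\mathrm{un}_{\mathcal M}$ by the rule for tails. Otherwise $\alpha$ is anterior to $\beta$ in $\mathcal G$. Then $\beta\notin\mathrm{ant}_{\mathcal G}(S)$, so $\beta$ is also anterior to $\alpha$, and Proposition 3.1(b) gives $\alpha\in\mathrm{un}_{\mathcal G}$. For every edge $\epsilon$ of $\mathcal M$ at $\alpha$, the path $\boldsymbol\pi_\epsilon$ therefore has a tail at $\alpha$. By Lemma 4.1(ii), so does $\epsilon$. $\square$

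### 4.4 The Independence Model of $\mathcal G^S_L$

We begin with the easy direction.

**Lemma 4.3** *Let $\alpha,\beta\in O$ and $Z\subseteq O\setminus\{\alpha,\beta\}$. If $Z\cup S$ separates $\alpha$ and $\beta$ in $\mathcal G$, then $Z$ separates them in $\mathcal M$.*

*Proof:* Otherwise $\mathcal M$ contains a walk as in Lemma 3.2(iii). Replace each of its edges $\epsilon$ by $\boldsymbol\pi_\epsilon$. By (1) and Lemma 4.1(i), the resulting walk in $\mathcal G$ lies in
$$A(\{\alpha,\beta\}\cup Z)=\mathrm{ant}_{\mathcal G}(\{\alpha,\beta\}\cup Z\cup S).$$
By Lemma 4.1(ii) it has no tail in $Z\cup S$. By Lemma 3.2, $Z\cup S$ does not separate $\alpha$ and $\beta$ in $\mathcal G$. $\square$

**Theorem 4.4** (Richardson and Spirtes, 2002, Theorem 4.18) *For every ancestral graph $\mathcal G$ and all disjoint sets of vertices $S$ and $L$,*
$$\mathfrak I_m(\mathcal G)^S_L=\mathfrak I_m(\mathcal G^S_L).$$

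*Proof:* Separation of sets is defined pair by pair, so Lemma 4.3 gives the inclusion from left to right.

For the reverse inclusion, suppose that $\alpha$ and $\beta$ have a separator in $\mathcal M$. Then they are not adjacent in $\mathcal M$, so some set $Z\cup S$ with $Z\subseteq O\setminus\{\alpha,\beta\}$ separates them in $\mathcal G$. By Lemma 4.3, $Z$ separates them in $\mathcal M$, and is thus a shared separator. Theorem 3.5, with $\mathcal H=\mathcal M$, now shows that every separator in $\mathcal M$ is shared, which is the required inclusion. $\square$

The proof has also shown that every non-adjacent pair in $\mathcal G^S_L$ has a separator. That is, $\mathcal G^S_L$ is a *maximal* ancestral graph.

## 5 Relation to Other Work

### 5.1 Sources of the Ingredients

Form (ii) of Lemma 3.2 is due to Koster (2002). Form (iii) is a variant of Lemmas 3.13 and 3.14 of Richardson and Spirtes (2002), and the rerouting argument is theirs. For DAGs it is the edge-deletion test described by Darwiche (2009).

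The paths $\boldsymbol\pi_\epsilon$ are inducing paths, a notion introduced by Verma and Pearl (1990). Lemma 4.1 corresponds to one implication in Theorem 4.2 of Richardson and Spirtes, together with their Corollary 4.16. Lemma 4.2 is their Theorem 4.12. Joining such paths, as in Lemma 4.3, is the usual proof of the easy direction.

The work closest to Sections 3.3 and 3.4 is Sadeghi (2017). The two moves in Lemma 3.3 are versions of his ordered upward- and downward-stability (his Proposition 12). Lemma 3.4 is the weak transitivity of Pearl (1988), proved as in Sadeghi's Proposition 2. Sadeghi also combines these properties to show that an independence model is faithful to a graph.

What we believe to be new is the argument for Theorem 3.5, which holds a walk fixed in one graph while a separator moves in another, and its use to derive one half of Theorem 4.4 from the other.

### 5.2 Comparison of Proofs

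*Augmented graphs.* Richardson and Spirtes first prove that m-separation is equivalent to separation in an augmented graph (their Theorem 3.18). They then characterize the adjacencies of $\mathcal G^S_L$ (Theorem 4.2) and compare anterior relations in both directions (Lemmas 4.7 and 4.9). Their central Lemma 4.17 extracts a collider path from the observed descendants of the colliders on a given path. A further induction completes the proof.

*Chains of inducing paths.* Spirtes and Richardson (1997) argue directly with paths, starting from a DAG. Yao and Mooij (2025) adapt this approach to graphs with cycles. One builds a sequence of vertices joined by inducing paths, repeatedly removes vertices that are ancestors of a neighbour in the sequence, and checks that the remainder is connecting in the transformed graph.

*Local rules.* Koster (2002) and Sadeghi (2013) obtain closure for larger classes of graphs by local operations on edges. The resulting graph is in general not $\mathcal G^S_L$. Sadeghi reaches an ancestral graph through three successive algorithms, and a maximal extension is then still needed.

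*Axioms.* Sadeghi (2017, Section 7.5) derives closure from a characterization of graphical independence models. That route relies on the equivalence of the pairwise and global Markov properties for compositional graphoids on maximal graphs, which is itself a substantial theorem (Sadeghi and Lauritzen, 2014; Lauritzen and Sadeghi, 2018).

The present proof uses no augmented graph, no intermediate class of graphs and no theorem on graphoids. It never has to show that an inducing path yields an adjacency, or that an anterior relation in $\mathcal G$ survives in $\mathcal G^S_L$. Beyond what the easy direction already requires, it uses only the walk form of m-separation and the three short arguments of Sections 3.3 and 3.4. None of these mentions the transformation.

## 6 Discussion

Condition (A1) was used for $\mathcal G$ only to exclude directed cycles, in Proposition 3.1(b). We also never assumed that two vertices are joined by at most one edge. The same proof therefore gives Theorem 4.4 for every mixed graph $\mathcal G$ that satisfies (A2) and has no directed cycle. This covers summary graphs and acyclic directed mixed graphs.

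Applying Theorem 3.5 in both directions, with $S=L=\emptyset$, gives a test for Markov equivalence. Two ancestral graphs on the same vertices are equivalent if and only if every pair that can be separated in either graph has a separator common to both. This can also be read from the graphical characterizations of Spirtes and Richardson (1997) and Ali et al. (2009), but the derivation here needs no discriminating paths. Meek and Sadeghi (2026) give a different characterization in terms of separation, for a wider class of graphs.

## References

Ali, R. A., T. S. Richardson, and P. Spirtes (2009). Markov equivalence for ancestral graphs. *Ann. Statist.* 37, 2808–2837.

Darwiche, A. (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8, 817–840.

Lauritzen, S. and K. Sadeghi (2018). Unifying Markov properties for graphical models. *Ann. Statist.* 46, 2251–2278.

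Meek, C. and K. Sadeghi (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Richardson, T. and P. Spirtes (2002). Ancestral graph Markov models. *Ann. Statist.* 30, 962–1030.

Sadeghi, K. (2013). Stable mixed graphs. *Bernoulli* 19, 2330–2358.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *J. Mach. Learn. Res.* 18(148), 1–29.

Sadeghi, K. and S. Lauritzen (2014). Markov properties for mixed graphs. *Bernoulli* 20, 676–696.

Spirtes, P. and T. S. Richardson (1997). A polynomial-time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Preliminary Papers of the Sixth International Workshop on AI and Statistics*, pp. 489–501.

Verma, T. and J. Pearl (1990). Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence: Proceedings of the 6th Conference*, pp. 220–227.

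Yao, B. and J. M. Mooij (2025). σ-Maximal ancestral graphs. arXiv:2507.00093.
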